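\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Ch}{\mathsf{Choose}}

\title[Equilibrium payoffs of stopping games]{Approximating all equilibrium payoffs of non-zero-sum stopping games by simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

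\begin{abstract}
On the $d$-dimensional Wiener space, we study the $N$-player stopping game with horizon $T$ in which the players observe each other's stops and are paid after the last one. The payoffs lie in $[0,1]$ and are uniformly continuous in the stopping times and in the path. We give a Monte Carlo algorithm that approximates the whole set of equilibrium payoffs. Every payoff of a pure $\delta$-Nash equilibrium is within $\eps$ of the output, and every point of the output is within $\eps$ of the payoff of a pure $(\delta+\eps)$-Nash equilibrium. For fixed $N$, $\eps$ and modulus of continuity, the expected number of simulation steps and payoff evaluations is polynomial in $T$ and $\log d$. In discrete time, with one mover per date and public randomization, we obtain a bound polynomial in the number of dates for an arbitrary information process. For such games with many players, we show that approximating the best equilibrium payoff can have a cost exponential in a power of $1/\eps$.
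\end{abstract}

\maketitle

\section{Introduction}
On a filtered probability space, consider the stopping game in which player $i$ maximizes $\E[U^i(\tau_1,\dots,\tau_N)]$, where $U^i(t_1,\dots,t_N)$ is $\cF_{t_1\vee\dots\vee t_N}$-measurable and each player may react to the stops of the others. For uniformly continuous payoffs on a countable space, Zhou proved that pure $\eps$-Nash equilibria exist, first for two players \cite{Z1} and then for more \cite{Z2}. These proofs produce one equilibrium. They do not tell which payoffs are attainable in equilibrium, or how good the best equilibrium is. We show that, at any fixed accuracy and for a fixed number of players, both questions can be answered by simulation at a cost polynomial in the horizon. The size of the state space plays almost no role. We prove this for path-dependent payoffs on a Brownian filtration (Theorem \ref{t1}), and for an arbitrary information process in discrete time with one mover per date and public randomization (Theorem \ref{t2}).

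As in \cite{Z1}, we pass through zero-sum games, but we need two kinds. Dynkin games supply the threats. The equilibrium path comes from a second zero-sum game. There a planner chooses when the next stop occurs and what is promised afterwards, and an auditor chooses when to test the incentives of a player. Neither sees the other's move, so this game has no scalar backward induction. We solve it by the replicator dynamics, run at all histories at once. The main point is that the solution of this infinite system can be sampled exactly by a branching procedure. The procedure simulates a new scenario only when two draws of the same decision disagree. Along a stopping rule the expected number of disagreements is bounded, whatever the number of dates.

The results have the following limits. The degree of the polynomial grows with $1/\eps$, so the algorithm is not a practical one. Theorem \ref{t3} shows that no bound polynomial in the number of dates, the number of players and $1/\eps$ is possible, even for games that end at the first stop. We do not know whether a bound polynomial in $1/\eps$ holds for a fixed number of players. The incentive constraints are relaxed by $\eps$, which is unavoidable (Remark \ref{r1}). The equilibria need not be subgame perfect.

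Games that end at the last stop were studied in \cite{BZ,Z1,Z2,Z3}. For the existence of equilibria in multi-player Dynkin games, see \cite{SST} and its references. The closest computational result is due to Chen and Goldberg \cite{CG}. They solve a one-player stopping problem with $n$ dates at cost $C(\eps)n^{O(1/\eps)}$ by a dual expansion; see also \cite{AAIKS}. For general stochastic games, sparse sampling finds one approximate equilibrium at a cost exponential in the horizon \cite{KMS}. Sets of equilibrium payoffs are usually described by set-valued dynamic programming \cite{APS,FRZ}, which runs over all states.

Several of our ingredients are known. Promised payoffs come from \cite{APS}. Equilibrium paths are described by participation constraints in \cite{BCR,Pe}. The zero-sum game between a planner and a deviator goes back to \cite{HS}, and it is used in \cite{ZF} to compute optimal equilibria of explicitly given game trees. The regret bound for the replicator dynamics is standard (see \cite{So}, and \cite{AKLM,PM} for sequential decisions), and so is their interpretation as imitation \cite{Sc}. Sampling a nonlinear equation along a random tree is an idea from kinetic theory \cite{Mc}. Our lower bound uses Shamir's secret sharing \cite{Sh}.

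Section 2 states the results. Section 3 treats zero-sum games, and Sections 4, 5 and 6 prove the three theorems.

\section{The setup and the main results}
Let $B$ be the canonical process on $\Omega=C([0,\infty);\R^d)$ under the Wiener measure, and let $\cF_t=\sigma(B_s:s\le t)$. Fix $T\ge2$. We write $|\cdot|$ for the maximum norm of a vector, $|\cdot|_1$ for its $\ell^1$ norm, and $\|\omega\|:=\sup_{t\le T}|\omega_t|$.

\begin{definition}
A stopping strategy of player $i$ is a family of maps $\rho^i_S:[0,T]^S\times\Omega\to[0,T]$, indexed by the sets $S$ of other players, such that
$$\{\rho_S^i\le t\}\in\mathcal B([0,T]^S)\otimes\cF_t,\quad t\le T.$$
For $S\ne\emptyset$ we require that $\rho^i_S(\bt_S,\cdot)>\max\bt_S$ if $\max\bt_S<T$, and $\rho^i_S(\bt_S,\cdot)=T$ otherwise.
\end{definition}

When the players in $S$ have stopped at the times $\bt_S$, each remaining player $i$ plans to stop at $\rho^i_S(\bt_S,\cdot)$. Those with the earliest planned time stop, and the others revise their plans. A profile $\rho$ thus determines stopping times $\tau_1,\dots,\tau_N$, and the payoffs
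\begin{equation}\label{e1}
u^i(\rho):=\E\left[U^i(\tau_1,\dots,\tau_N)\right],\quad i=1,\dots,N.
\end{equation}
Here $U^i:[0,T]^N\times\Omega\to[0,1]$, and $U^i(\bt,\cdot)$ is $\cF_{\max\bt}$-measurable. Against fixed opponents, choosing a strategy amounts to choosing a stopping time bounded by $T$.

\begin{assumption}\label{a1}
There is a non-decreasing $r:[0,\infty)\to[0,1]$ with $r(0+)=0$, such that for all $i,\bt,\bt',\omega,\omega'$,
$$|U^i(\bt,\omega)-U^i(\bt',\omega')|\le r\left(|\bt-\bt'|+\|\omega-\omega'\|\right).$$
\end{assumption}

\begin{definition}\label{d1}
A profile is a $\delta$-Nash equilibrium if no player can raise her expected payoff by more than $\delta$ by changing her strategy. Let $\cE_\delta\subset[0,1]^N$ be the set of payoff vectors of these profiles. A finite set $\hat\cE$ is an $\eps$-approximation of $\cE_\delta$ if every point of $\cE_\delta$ is within $\eps$ of a point of $\hat\cE$, and every point of $\hat\cE$ is within $\eps$ of a point of $\cE_{\delta+\eps}$.
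\end{definition}

The \emph{cost} of an algorithm is its expected number of operations. An operation is one simulation step (here, drawing an increment of $B$), one evaluation of the payoff vector, one draw of a uniform or exponential variable, or one arithmetic operation on real numbers. Throughout, $\delta\in[0,1]$, $\eps\in(0,1)$, and $c$ denotes an absolute constant. Our main result is the following.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, there is an algorithm that returns, with probability at least $2/3$, an $\eps$-approximation of $\cE_\delta$ for the game \eqref{e1}. Its cost is at most
$$C(N,\eps,r)\,\big(T\log(dT)\big)^{cN^3/\eps}.$$
\end{theorem}

In particular, any Lipschitz welfare function can be approximately maximized over equilibria, in the same relaxed sense.

We deduce Theorem \ref{t1} from a result in discrete time that needs no continuity. A \emph{discrete game} has dates $1,\dots,n$ with $n\ge2$, and each date is owned by one of the $N$ players. The information process $Z_0,\dots,Z_n$ is a Markov chain on standard Borel spaces, with $Z_0$ fixed. Since $Z_k$ may contain the whole past, the Markov property is no restriction. A simulation step now draws $Z_{k+1}$ given any value of $Z_k$. There are also public coins $\xi_1,\dots,\xi_n$. These are atomless random elements of standard Borel spaces, independent of each other and of $Z$.

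At date $k$ all players see $Z_k$ and $\xi_k$. The owner then decides whether to stop, unless she has stopped before. A strategy is a Borel rule for these decisions, based on the states, coins and stops observed so far. The \emph{position} after date $k$ is $p=(k,H,Z_k)$, where $H$ is the set of dates at which stops have occurred. Fix $m\in\{1,\dots,N\}$. A position is terminal if $H$ has $m$ elements or $k=n$. The game then ends with a Borel payoff $g(p)\in[0,1]^N$. Thus $m=1$ gives Dynkin games and $m=N$ gives games that end at the last stop. Definition \ref{d1} applies without change.

\begin{theorem}\label{t2}
For discrete games, the following can be done with success probability at least $2/3$.
\begin{itemize}
\item[(i)] An $\eps$-approximation of $\cE_\delta$ can be computed at cost at most $C(N,\eps)\,n^{cm^3/\eps}$.
\item[(ii)] Let $m=1$, $|\alpha|_1\le1$ and $W_\delta:=\sup_{x\in\cE_\delta}\alpha\cdot x$. A number $\hat W$ with
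\begin{equation}\label{e2}
W_\delta-\eps\le\hat W\le W_{\delta+\eps}+\eps
\end{equation}
can be computed at cost at most $(nN)^{c/\eps}$.
\end{itemize}
On success, the algorithm also specifies a $(\delta+\eps)$-Nash equilibrium with payoff within $\eps$ of any given point of the output in (i), and one with welfare at least $\hat W-\eps$ in (ii). This equilibrium can be played within the same bound on the cost, also when one player deviates.
\end{theorem}

The exponent in (ii) cannot be replaced by $o(\eps^{-1/4}/\log(1/\eps))$.

\begin{theorem}\label{t3}
For every integer $J\ge2$ there are $n,N\le cJ^3$, $\eps\ge1/(cJ^4)$, a coordinate vector $\alpha$, and a family of discrete games with $m=1$ and a common, known chain $Z$, with the following property. Any algorithm that achieves \eqref{e2} for $\delta=0$ with probability at least $2/3$ on each of these games makes, on one of them, at least $2^J/6$ payoff evaluations in expectation.
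\end{theorem}

\begin{remark}\label{r1}
The set $\cE_{\delta+\eps}$ in Definition \ref{d1} cannot be replaced by $\cE_\delta$ in Theorem \ref{t2}. The reason is the familiar unraveling of \cite{Ru}. Take $m=1$ and two players who own alternate dates, and reveal a fair bit at each of the dates $2,\dots,n$. A stop pays $4/5$ to the stopper and $1/5$ to the other player. If nobody stops, both get $1$. Then $(1,1)\in\cE_0$.

Now let the payoff without a stop be $(1/5,1/5)$ on one special string of bits. By backward induction, in an exact equilibrium the owner stops almost surely at any date reached along that string, since continuing gives her at most $3/5$. Hence $\cE_0=\{(4/5,1/5)\}$. Detecting whether a special string exists takes a number of evaluations of order $2^n$.
\end{remark}

\section{Zero-sum case}
We first consider a game between two sides who see the scenario $z=(z_0,\dots,z_n)$ unfold but do not see each other. Let $\E_k$ be the expectation over the continuation of $(z_0,\dots,z_k)$. The state $z_0$ is arbitrary, and all objects constructed below are Borel in it.

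Each side has at most $M$ \emph{options}, where $M\ge2$, arranged in one or several ordered \emph{lists}. Each option has a date, and the dates are non-decreasing along a list. A side picks a list at date $0$, and then goes through it until it accepts an option. Formally, a \emph{strategy} is a Borel probability kernel $\pi(a|z)$ on the options, such that the mass of each list depends only on $z_0$, and $\pi(a|z)$ depends only on the states up to the date of $a$. The strategies form a convex set.

A \emph{payoff routine} takes two options and a scenario, and returns a random number in $[0,1]$ with mean $R(a,a',z)$. The first side maximizes, and the second minimizes,
$$R(\pi,\pi'):=\E_0\sum_{a,a'}\pi(a|Z)\,\pi'(a'|Z)\,R(a,a',Z).$$

The \emph{nodes} of a side are its root and its options. The root has date $0$, and its actions are the lists. The actions at an option are to accept it and, unless it is last in its list, to reject it. Let $\pi^0_\nu$ be the action probabilities at the node $\nu$ under which all options are equally likely to be the accepted one.

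For a node $\nu$ with date $k$ and a \emph{level} $s\ge0$, the procedure $\Ch(\nu,s)$ takes $(z_0,\dots,z_k)$ and returns an action at $\nu$. A \emph{run} at level $s$ on a scenario calls $\Ch(\cdot,s)$ at successive nodes, following the returned actions, until an option is accepted. All calls use fresh randomness. The procedure is as follows.
\begin{enumerate}
\item Draw a standard exponential variable $\zeta$. If $\zeta\ge s$, return an action drawn from $\pi_\nu^0$.
\item Otherwise put $t:=s-\zeta$, and call $\Ch(\nu,t)$ twice to obtain actions $o$ and $o'$. If $o=o'$, return $o$.
\item Otherwise hold a \emph{trial} of $o'$. Simulate a new continuation of $(z_0,\dots,z_k)$. On this scenario, take $o'$ at $\nu$ and complete the run at level $t$. Make a run of the other side from its root, at level $t$ and on the same scenario. Call the payoff routine on the two accepted options. The trial is won with probability equal to the result if $\nu$ belongs to the maximizer, and to one minus the result otherwise. Return $o'$ if the trial is won, and $o$ if not.
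\end{enumerate}
Each call directly makes at most $2M+4$ further calls, at a level lowered by an exponential variable. The calls are therefore dominated by a continuous-time branching process with bounded offspring. Their number has a finite mean, which is bounded uniformly in $z$ and locally uniformly in $s$.

Let $\pi^s_\nu$ be the law of the output of $\Ch(\nu,s)$. Let $\pi^s$ and $\pi'^s$ be the laws of the runs of the two sides from their roots at level $s$. These are strategies.

\begin{lemma}\label{l1}
For every node $\nu$ and action $o$, we have $|\frac{d}{ds}\log\pi_\nu^s(o)|\le1$. Moreover, for all strategies $\pi,\pi'$ and all $S>0$,
\begin{equation}\label{e3}
\int_0^S\left[R(\pi,\pi'^s)-R(\pi^s,\pi')\right]ds\le2\log M.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q^t_\nu(o)$ be the probability that a trial of $o$ at level $t$ is won, and let $\bar Q^t_\nu:=\sum_o\pi^t_\nu(o)Q^t_\nu(o)$. Holding a trial also when $o=o'$ would not change the output. Hence
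$$\pi^s_\nu(o)=e^{-s}\pi^0_\nu(o)+\int_0^se^{-(s-t)}\,\pi_\nu^t(o)\left[Q_\nu^t(o)+1-\bar Q^t_\nu\right]dt.$$
So $\pi_\nu^s(o)$ is positive and continuous in $s$, and $Q^s_\nu(o)$ is continuous by dominated convergence. Differentiating gives the replicator equation
\begin{equation}\label{e4}
\frac{d}{ds}\log\pi^s_\nu(o)=Q^s_\nu(o)-\bar Q^s_\nu,
\end{equation}
and the first claim follows.

Fix a strategy $\pi$ of the maximizer. Let $\pi[\nu,o]$ be the probability, given the scenario, that $\pi$ reaches $\nu$ and takes $o$ there. It depends only on the states up to the date $k$ of $\nu$. By \eqref{e4},
\begin{equation}\label{e5}
\frac{d}{ds}\,\E_0\sum_a\pi(a|Z)\log\pi^s(a|Z)=\E_0\sum_{\nu,o}\pi[\nu,o]\left(Q^s_\nu(o)-\bar Q^s_\nu\right).
\end{equation}
If $o$ leads from $\nu$ to a node $\nu'$, then $Q^s_\nu(o)=\E_k\bar Q^s_{\nu'}$ and $\pi[\nu,o]=\sum_{o'}\pi[\nu',o']$. If $o$ accepts the option $a$, then $\pi[\nu,o]=\pi(a|Z)$ and
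$$Q^s_\nu(o)=\E_k\sum_{a'}\pi'^s(a'|Z)R(a,a',Z).$$
Thus the right side of \eqref{e5} telescopes to $R(\pi,\pi'^s)-R(\pi^s,\pi'^s)$. The quantity differentiated in \eqref{e5} is at least $-\log M$ at $s=0$, and it is never positive. Therefore
$$\int_0^S\left[R(\pi,\pi'^s)-R(\pi^s,\pi'^s)\right]ds\le\log M.$$
Adding the same inequality for the other side, whose payoff is $1-R$, gives \eqref{e3}.
\end{proof}

The next lemma is the key estimate. The rate $8$ in it depends neither on $M$ nor on $n$.

\begin{lemma}\label{l2}
A run at level $s$, from any node and on any scenario, makes in expectation at most $4Me^{8s}$ calls of $\Ch$, all recursive calls included.
\end{lemma}
\begin{proof}
Let $K(s)<\infty$ be the supremum of this expectation over both sides, all starting nodes, all scenarios and all levels up to $s$. Fix a scenario. Let $K_\nu(s)$ be the expected number of calls generated by $\Ch(\nu,s)$, itself included. Let $\kappa_\nu(t)$ be the probability that two independent draws from $\pi^t_\nu$ differ. A trial contains at most two runs, so
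$$K_\nu(s)\le1+\phi(s),\qquad\phi(s):=\int_0^se^{-(s-t)}\left[2K_\nu(t)+2\kappa_\nu(t)K(t)\right]dt.$$
Then $\phi'\le\phi+2+2\kappa_\nu K$ almost everywhere, and hence
\begin{equation}\label{e6}
K_\nu(s)\le2e^s+2\int_0^se^{s-t}\kappa_\nu(t)K(t)\,dt.
\end{equation}
At the root we use $\kappa_\nu\le1$. At an option, Lemma \ref{l1} gives
$$\kappa_\nu(t)\le2\pi^t_\nu(\text{accept})\le2e^{s-t}\pi^s_\nu(\text{accept}).$$
Let $P_\nu$ be the probability that the run at level $s$ visits $\nu$. A run accepts exactly one option, so the sum of $P_\nu\pi^s_\nu(\text{accept})$ over the options equals $1$. Consequently
$$\sum_\nu P_\nu\,\kappa_\nu(t)\le3e^{s-t}.$$
The expected number of calls in the run is $\sum_\nu P_\nu K_\nu(s)$, and there are at most $2M$ nodes. By \eqref{e6}, this number is at most the right side of
$$K(s)\le4Me^s+6\int_0^se^{2(s-t)}K(t)\,dt,$$
and the displayed inequality holds because its right side is non-decreasing in $s$. Gronwall's inequality for $e^{-2s}K(s)$ gives the result.
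\end{proof}

\begin{proposition}\label{p1}
For every $\eta\in(0,1]$ there are strategies $\bar\pi,\bar\pi'$ with
$$\sup_\pi R(\pi,\bar\pi')-\inf_{\pi'}R(\bar\pi,\pi')\le\eta.$$
On any scenario, each of them can be sampled exactly, using in expectation at most $M^{19/\eta}$ calls of the payoff routine and $nM^{c/\eta}$ other operations.
\end{proposition}
\begin{proof}
Put $S:=2\eta^{-1}\log M$, and let $\bar\pi,\bar\pi'$ be the averages of $\pi^s,\pi'^s$ over $[0,S]$. The inequality is \eqref{e3}. To sample, draw $s$ uniformly from $[0,S]$ and make a run at level $s$. By Lemma \ref{l2}, the expected number of calls of $\Ch$ is at most $4M^{1+16/\eta}\le M^{19/\eta}$. Apart from its recursive calls, each of them uses the payoff routine at most once and makes $O(n+M)$ other operations.
\end{proof}

\begin{remark}\label{r2}
If the side has a single list, $\bar\pi$ can be \emph{played publicly}, as follows. At date $l$, if no option has been announced yet, use $\xi_l$ as the source of randomness to sample $\bar\pi$ repeatedly. Interrupt a sample when it reaches a node dated after $l$, so that only the observed states are needed. Discard the samples that accept an option dated before $l$. If the first remaining sample accepts an option dated $l$, announce it.

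Given the scenario, the announced option has law $\bar\pi$. The probability of reaching date $l$ without an announcement equals the probability that a sample at that date is not discarded. So the expected number of samples is at most one per date. Finally, as long as nothing has been announced, the coins already drawn have no effect on later announcements. By backward induction, an observer who must decide whether to stop before the announcement loses nothing by using a stopping time of $Z$ alone.
\end{remark}

We now return to a discrete game and construct the threats. Let $p=(k,H,z)$ be a non-terminal position. A date $l>k$ is \emph{active} if its owner has not stopped at $p$. Put
$$p_l^+:=(l,H\cup\{l\},Z_l),\qquad p_l^-:=(l,H,Z_l),\qquad p^+_\infty:=p_n^-.$$
The minmax value of player $i$ is defined by backward induction. At a terminal position $v^i:=g^i$. Otherwise
$$v^i(p):=\begin{cases}
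\E_k\left[v^i(p_{k+1}^+)\vee v^i(p_{k+1}^-)\right],&\text{if $k+1$ is an active date of $i$},\\
\E_k\left[v^i(p_{k+1}^+)\wedge v^i(p_{k+1}^-)\right],&\text{if $k+1$ is an active date of another player},\\
\E_k\left[v^i(p_{k+1}^-)\right],&\text{otherwise}.
\end{cases}$$
Player $i$ can secure $v^i(p)$ against any opponents. Moreover, $v^i(p)$ is the value of the following Dynkin game. Player $i$ chooses $\sigma$ among her active dates and $\infty$, the others choose $\tau$ among theirs and $\infty$, and the payoff is $v^i(p^+_{\sigma\wedge\tau})$. This is a game of the above form, started at date $k$, with one list for each side. The option $\infty$ is always given the date $n$.

\begin{lemma}\label{l3}
Let $\eta\in(0,1]$. For every $i$ and $p$, at cost at most $n^{cm^2/\eta}$ one can
\begin{itemize}
\item[(i)] draw $\hat v^i(p)\in[0,1]$ with $\E|\hat v^i(p)-v^i(p)|\le\eta$;
\item[(ii)] play strategies of the other players that hold player $i$ to at most $v^i(p)+\eta$.
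\end{itemize}
\end{lemma}
\begin{proof}
Put $\eta':=\eta/(2m)$. We define a routine with mean $\tilde v(p)$ by induction on the number $j$ of stops left, which is $m$ minus the size of $H$. At a terminal position it returns $g^i(p)$. Otherwise, apply Proposition \ref{p1} with accuracy $\eta'$ to the Dynkin game whose payoff routine is the routine at $p^+_{\sigma\wedge\tau}$. Draw a scenario and an option from each of the two strategies, and return the result of the payoff routine. By induction, $|\tilde v(p)-v^i(p)|\le j\eta'\le\eta/2$. The average of $\lceil\eta^{-2}\rceil$ independent results satisfies (i).

For (ii), the other players play the minimizing strategy publicly, and start again from the new position after each stop. By Remark \ref{r2} and induction, player $i$ gets at most
$$\sup_\sigma\E_k\left[\tilde v(p^+_{\sigma\wedge\tau})\right]+(j-1)\eta'\le\tilde v(p)+j\eta'\le v^i(p)+\eta.$$
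Each of the $m$ steps of the induction multiplies the cost by $n^{O(1/\eta')}$.
\end{proof}

\section{Proof of Theorem \ref{t2}}
For a profile $\bs$ in the game started at $p$, let $u(\bs)$ be its payoff vector, and let $b^i(\bs)$ be the payoff of a best reply of player $i$. Best replies and their continuation values are given by backward induction, so they are Borel in the history.

A \emph{test} is a function
$$f(u,b)=\alpha\cdot u+\beta b^i+\gamma,\qquad\text{where }\beta\ge0,\quad|\alpha|_1+\beta\le1,\quad|\gamma|\le1,$$
and $i$ is a player. A \emph{criterion} $F$ is a non-empty set of at most $3N$ tests. Put
$$\Delta_p(\bs,F):=\max_{f\in F}f(u(\bs),b(\bs))^+\in[0,2].$$
For $x,y\in[0,1]^N$, let $F_{x,y}$ be the criterion with the tests $\pm(u^i-x^i)$ and $b^i-y^i$, $i=1,\dots,N$. It expresses the promise that the payoff will be $x$, and that no player $i$ will be able to get more than $y^i$.

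Fix $\eta>0$ such that $1/\eta$ is an integer, and let $G:=\{0,\eta,\dots,1\}^N$. By induction on the number of stops left, we define a routine that returns a random number in $[0,2]$ with mean $D(p,F)$, and a profile $\bs(p,F)$. Both come from the following zero-sum game, started at the non-terminal position $p$.

The minimizer, or planner, has one list, ordered by date. Its options are the triples $(\tau,x,y)$, where $\tau$ is an active date or $\infty$, and $x,y\in G$. There is one exception. If $p^+_\tau$ is terminal, there is a single option for $\tau$. For it we put $x=y=g(p_\tau^+)$ and $D(p^+_\tau,F_{x,y}):=0$.

The maximizer, or auditor, has one list for each test $f=\alpha\cdot u+\beta b^i+\gamma$ in $F$. Its options $\sigma$ are the active dates of $i$, and $\infty$. The planner pays the auditor
\begin{equation}\label{e7}
L:=\alpha\cdot x+\beta\Phi^i+\gamma+D(p_\tau^+,F_{x,y}),
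\end{equation}
where
$$\Phi^i:=\begin{cases}
v^i(p^+_\sigma),&\text{if }\sigma<\tau,\\
y^i\vee v^i(p_\tau^-),&\text{if $\sigma\ge\tau$ and $\tau$ is a date of }i,\\
y^i,&\text{otherwise}.
\end{cases}$$
As the payoff routine we use \eqref{e7}, with $v^i$ replaced by $\hat v^i$ from Lemma \ref{l3}, and $D$ replaced by the result of its routine. This takes values in $[-2,4]$, and its mean is within $\eta$ of $L$. Rescale it to $[0,1]$ and apply Proposition \ref{p1} with accuracy $\eta/6$. Let $\lambda$ be the mean of the unscaled payoff routine under the two strategies obtained. Then
\begin{align}
\E L&\le\lambda+2\eta&&\text{if the planner uses its strategy, whatever the auditor does,}\label{e8}\\
\E L&\ge\lambda-2\eta&&\text{if the auditor uses its strategy, whatever the planner does.}\label{e9}
\end{align}
The routine for $(p,F)$ averages the results of $9\eta^{-2}$ independent plays of these two strategies, and projects the average onto $[0,2]$. If $\lambda^*$ is the projection of $\lambda$, then
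\begin{equation}\label{e10}
|D(p,F)-\lambda^*|\le\eta.
\end{equation}

In the profile $\bs(p,F)$, the planner's strategy is played publicly. The players wait until a triple $(\tau,x,y)$ is announced. If $\tau<\infty$, its owner stops, and play continues with $\bs(p^+_\tau,F_{x,y})$ unless the game is over. If a player stops without being asked, or fails to stop when asked, the others switch to the threat of Lemma \ref{l3} against her.

\begin{proposition}\label{p2}
If $p$ is a non-terminal position with $j$ stops left, then for every criterion $F$ and every profile $\bs$,
$$\Delta_p(\bs(p,F),F)-5j\eta\ \le\ D(p,F)\ \le\ \Delta_p(\bs,F)+5j\eta.$$
\end{proposition}
\begin{proof}
We use induction on $j$, and write $D':=D(p_\tau^+,F_{x,y})$. If $p^+_\tau$ is terminal, the promise $(x,y)$ is kept exactly and $D'=0$, so the induction hypothesis holds there trivially.

\textbf{Step 1}: the left inequality. Let $u,b$ correspond to $\bs(p,F)$, and put $\Theta:=D'+5(j-1)\eta\ge0$. By induction, the continuation payoff at $p_\tau^+$ is within $\Theta$ of $x$, and player $i$ cannot get more than $y^i+\Theta$ from there. Hence $|u-\E x|\le\E\Theta$.

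If player $i$ stops at a date $\sigma<\tau$, she gets at most $v^i(p_\sigma^+)+\eta$. If she refuses to stop at $\tau$, she gets at most $v^i(p^-_\tau)+\eta$. By Remark \ref{r2},
$$b^i\le\sup_\sigma\E\Phi^i+\E\Theta+\eta,$$
where $\sigma$ ranges over the stopping times of $Z$ with values in her active dates and $\infty$. Here $(\tau,x,y)$ is the triple that would be announced without the deviation, so $\E\Theta$ does not depend on $\sigma$. Since $|\alpha|_1+\beta\le1$, \eqref{e8} gives for every $f\in F$
$$f(u,b)\le\sup_\sigma\E L+5(j-1)\eta+\eta\le\lambda+(5j-2)\eta.$$
As $\Delta_p$ is a positive part and is at most $2$, we obtain $\Delta_p(\bs(p,F),F)\le\lambda^*+(5j-2)\eta$. Now use \eqref{e10}.

\textbf{Step 2}: the right inequality. Let $\tau$ be the date of the next stop under $\bs$, or $\infty$ if there is none. Let $u',b'$ be the payoffs and the best reply payoffs of the continuation of $\bs$ at $p_\tau^+$. If $p^+_\tau$ is not terminal, let $x,y$ be $u',b'$ rounded up to $G$. Given the scenario, the probability of each triple $(\tau,x,y)$ depends only on the states up to its date. So this defines a strategy of the planner. By induction,
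$$D'\le\eta+5(j-1)\eta.$$

Consider a test $f$, with player $i$, and a possibly randomized choice $\sigma$ of the auditor in its list. Let player $i$ follow $\bs$ before $\sigma\wedge\tau$. If $\sigma<\tau$, let her stop at $\sigma$, which gives her at least $v^i(p_\sigma^+)$. Otherwise let her play a best reply from date $\tau$ on. This gives her at least $b'^i$, and also at least $v^i(p^-_\tau)$ if she owns $\tau$. Hence $\E\Phi^i\le b^i(\bs)+\eta$. Also $|\E x-u(\bs)|\le\eta$. Therefore, against every strategy of the auditor,
$$\E L\le\Delta_p(\bs,F)+2\eta+5(j-1)\eta.$$
By \eqref{e9}, $\lambda^*\le\Delta_p(\bs,F)+(5j-1)\eta$, and \eqref{e10} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $p$ be the initial position, and put $\mu:=1/\lceil6/\eps\rceil$ and $\eta:=\mu/(10m)$. For each criterion $F$ below, we estimate $D(p,F)$ within $\mu/2$ by averaging. By Hoeffding's inequality, if there are $I$ criteria, then $O(\mu^{-2}\log(2I))$ calls for each make all the estimates correct with probability at least $2/3$. We accept $F$ if its estimate is at most $2\mu$. When the estimates are correct, Proposition \ref{p2} shows that
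\begin{equation}\label{e11}
\inf_\bs\Delta_p(\bs,F)\le\mu\quad\Longrightarrow\quad F\text{ is accepted}\quad\Longrightarrow\quad\Delta_p(\bs(p,F),F)\le3\mu.
\end{equation}

For (i), take one criterion for each $x\in\{0,\mu,\dots,1\}^N$, with the tests $\pm(u^i-x^i)$ and $(b^i-u^i-\delta)/2$, $i=1,\dots,N$. Return the accepted points. By \eqref{e11}, every grid point within $\mu$ of a point of $\cE_\delta$ is accepted. For an accepted $x$, the profile $\bs(p,F)$ is a $(\delta+6\mu)$-Nash equilibrium with payoff within $3\mu$ of $x$.

For (ii), note that $\cE_\delta\ne\emptyset$ by backward induction. Take one criterion for each multiple $w$ of $\mu$ in $[-1,1]$, with the tests $w-\alpha\cdot u$ and $(b^i-u^i-\delta)/2$. Let $\hat W$ be the largest accepted $w$. Every $w\le W_\delta$ is accepted, so $\hat W\ge W_\delta-\mu$. The profile for $\hat W$ is a $(\delta+6\mu)$-Nash equilibrium with $\alpha\cdot u\ge\hat W-3\mu$. This gives \eqref{e2}.

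It remains to bound the cost. Each side has at most $M=3N(n+1)(1+1/\eta)^{2N}$ options. If $m=1$, every $p^+_\tau$ is terminal, and we may take $M=3N(n+1)$. Let $C_j$ be the largest cost of the routine with at most $j$ stops left, with $C_0=0$. By Proposition \ref{p1} and Lemma \ref{l3},
$$C_j\le M^{O(1/\eta)}\left(C_{j-1}+n^{cm^2/\eta}\right),\qquad\text{so}\qquad C_m\le M^{O(m/\eta)}\,n^{cm^2/\eta}.$$
Since $1/\eta=O(m/\eps)$, both bounds follow. A play of $\bs(p,F)$ in which at most one player deviates uses at most $m$ strategies of the planner and one threat. By Remark \ref{r2} and Lemma \ref{l3}, its cost obeys bounds of the same form.
\end{proof}

\section{Proof of Theorem \ref{t1}}
For $n\ge2N^2$, put $t_k:=kT/n$ and $h:=NT/n$. We define a discrete game $\Gamma_n$ with $m=N$. The players own the dates in cyclic order, and $Z_k:=(B_{t_1},\dots,B_{t_k})$. A stop at date $k$ counts as a stop at time $t_k$, and no stop counts as a stop at $T$. The payoff is $U$, evaluated at these times and at the piecewise linear interpolation $\bar B$ of the values $B_{t_k}$.

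As the coin $\xi_k$ we take the Brownian bridge $B-\bar B$ on $[t_{k-1},t_k]$. These bridges are independent of each other and of $Z$, and
$$\cF_{t_k}=\sigma(Z_k,\xi_1,\dots,\xi_k).$$
So the strategies in $\Gamma_n$ are exactly the pure rules that use $\cF_{t_k}$ and the past stops at date $k$. Let
$$\kappa:=\E\left[r\big(Nh+(N+2)\varpi\big)\right],\qquad\varpi:=\sup\{|B_t-B_s|:\ s,t\le2T,\ |t-s|\le Nh\}.$$

\begin{lemma}\label{l4}
For every $\delta$-Nash equilibrium of $\Gamma_n$, the game \eqref{e1} has a $(\delta+2\kappa)$-Nash equilibrium whose payoff differs by at most $\kappa$.
\end{lemma}
\begin{proof}
Record a stop at time $t$ as a stop at the first date $k$ of that player with $t_k\ge t$, or as no stop if there is no such date. This moves its time by at most $h$. Let a player stop at $t_k$ if she owns $k$ and her discrete strategy tells her to stop, given the records at the dates before $k$. If this never happens, she stops at $T$. The records used come from stops strictly before $t_k$, so this is a stopping strategy.

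Without deviations, the stops are those of $\Gamma_n$. If one player uses a stopping time $\sigma$ instead, the others act exactly as they do in $\Gamma_n$ when she stops at the record of $\sigma$. In both cases the expected payoffs in the two games differ by at most $\E[r(h+\varpi)]\le\kappa$.
\end{proof}

The converse cannot be proved by rounding. A player may be willing to stop only because she does not yet know the next increment of $B$, on which the later behavior of the others depends. We preserve her ignorance by cutting pieces out of the path.

\begin{lemma}\label{l5}
For every $\delta$-Nash equilibrium $\rho$ of \eqref{e1}, the game $\Gamma_n$ has a $(\delta+2\kappa)$-Nash equilibrium whose payoff differs by at most $\kappa$.
\end{lemma}
\begin{proof}
\textbf{Step 1}: the profile. The players run a virtual copy of \eqref{e1} under $\rho$. Outside certain pauses, the virtual clock $A_t$ advances at unit speed and the virtual path receives the increments of $B$. During a pause both are frozen.

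Suppose that at a real time $t<T$ the virtual game calls for some players to stop. A pause then begins. It lasts until the $N$-th grid time strictly after $t$, or until $T$ if that is earlier. Each called player is asked to stop at her date in the pause, and the discrete profile is to stop exactly when asked. A player who stops at $t_k$, whether asked or not, is entered in the virtual game as stopping at $A_{t_k}$. A player who refuses is not called again. At the real time $T$, any calls still pending are executed in the virtual game, which then runs to its end without pauses.

There are at most $N$ pauses, each of length at most $h$. Thus $0\le t-A_t\le Nh$. In particular, the real and the virtual stopping time of each player differ by at most $Nh$. This also holds for a player who never stops in $\Gamma_n$, since her virtual time lies in $[A_T,T]$.

\textbf{Step 2}: the virtual path. Fix a play in which at most one player deviates. Let $\varphi_s:=\inf\{t:A_t>s\}$, and let $\cG_s$ be the augmented filtration of $B$ at the stopping time $\varphi_s$. The virtual path is
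$$B'_s=\int_0^{\varphi_s}1_{\{t\text{ is not in a pause}\}}\,dB_t.$$
It is a continuous $\cG$-local martingale whose quadratic covariation is $s$ times the identity matrix. By L\'evy's theorem it is a $\cG$-Brownian motion. Since $B'_s$ is $B_{\varphi_s}$ minus the increments over at most $N$ pauses, $\|B'-\bar B\|\le(N+2)\varpi$. Hence the real and the virtual expected payoffs differ by at most $\kappa$. Without deviations, the virtual payoff is $u(\rho)$.

\textbf{Step 3}: deviations. Suppose that player $i$ deviates, and let $\sigma$ be her real stopping time. If she never stops, put $\sigma=T$ and enter her at $A_T$. The virtual outcome is that of \eqref{e1} on the path $B'$, when the others follow $\rho$ and she stops at $\sigma':=A_\sigma$. This is a $\cG$-stopping time, because $\{\sigma'\le s\}=\{\sigma\le\varphi_s\}$.

The increments of $B'$ after $s$ are independent of $\cG_s$. So the conditional distribution function $\Psi_s:=\PP(\sigma'\le s\,|\,B')$ is adapted to the augmented filtration of $B'$. Thus $(B',\sigma')$ has the same law as $(B',\sigma_\chi)$, where $\sigma_\chi:=\inf\{s:\Psi_s\ge\chi\}$ and $\chi$ is an independent uniform variable. For fixed $\chi$, the time $\sigma_\chi$ is a stopping time of an augmented Brownian filtration. It is therefore predictable, and almost surely equal to a stopping time of the raw filtration \cite[Chapter IV]{DM}. Since $\rho$ is a $\delta$-Nash equilibrium, the virtual payoff of player $i$ is at most $u^i(\rho)+\delta$. With Step 2, the result follows.
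\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By the reflection principle and a union bound,
$$\PP(\varpi>a)\le\frac{c\,dT}{Nh}\exp\left(-\frac{a^2}{cNh}\right),\quad a>0.$$
Hence $\kappa\le\eps/8$ for some $n\le C(N,\eps,r)\,T\log(dT)$. Apply Theorem \ref{t2}(i) to $\Gamma_n$, with $(\delta+\eps/4)\wedge1$ in place of $\delta$ and $\eps/2$ in place of $\eps$. By Lemma \ref{l5}, every point of $\cE_\delta$ is within $5\eps/8$ of the output. By Lemma \ref{l4}, every point of the output is within $5\eps/8$ of a point of $\cE_{\delta+\eps}$.
\end{proof}

\section{Proof of Theorem \ref{t3}}
Choose a prime $q\in[J+2,2J+4]$. A \emph{line} is an affine map $\ell:\F_q\to\F_q$. The chain reveals independent uniform elements $a_1,\dots,a_J$ of $\F_q\setminus\{0\}$, and we write $w_j:=(a_1,\dots,a_j)$.

A game of the family is given by a label $x_w\in\F_q$ for each word $w$ of length at most $J$. The root label $x_\emptyset$ is $0$ or $1$. Each word $w$ of length less than $J$ carries a line $\ell_w$ with $\ell_w(0)=x_w$, and its children have the labels $x_{wa}:=\ell_w(a)$. The words of length $J$ are the leaves.

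There is a player $(j,\ell)$ for each $j\in\{0,\dots,J-1\}$ and each line $\ell$, except that for $j=0$ we keep only the lines with $\ell(0)=0$. Each of these players owns one date. There is one more player, the inspector. The dates come in stages.
\begin{itemize}
\item Stage $0$ consists of the dates of the players $(0,\ell)$.
\item At stage $j\in\{1,\dots,J-1\}$, first $a_j$ is revealed. Then come the dates of the players $(j,\ell)$, and then one date $[j,x]$ of the inspector for each $x\in\F_q$.
\item At stage $J$, $a_J$ is revealed and the inspector has a single date.
\end{itemize}
Thus $n,N=O(J^3)$. Put $\theta:=1/(3J)$ and $\eps:=\theta/(4N)$.

The inspector gets $0$ if the game ends at stage $0$, and $1$ otherwise. Let $\alpha$ select her payoff. Every other player gets $(1+\text{gain})/2$, where all gains are $0$ except for the following.
\begin{itemize}
\item A player $(0,\ell)$ who stops gains $\theta$.
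\item If the inspector stops at $[j,x]$, each player $(j-1,\ell)$ gains $1_{\{\ell(a_j)\ne x\}}$, and each player $(j,\ell)$ gains $-1_{\{\ell(0)\ne x\}}$.
\item If she stops at stage $J$, each player $(J-1,\ell)$ gains $1_{\{\ell(a_J)\ne x_{w_J}\}}$.
\end{itemize}
Note that one payoff evaluation depends on the labels only through the label of at most one leaf.

\begin{lemma}\label{l6}
If $x_\emptyset=1$, then $W_0=1$. If $x_\emptyset=0$, then $W_\eps\le1/2$.
\end{lemma}
\begin{proof}
\textbf{Case 1}: $x_\emptyset=1$. Put $\varrho:=(q-1)/(q-2)$ and $\theta_j:=\theta\varrho^j$. Since $\varrho^J\le e$, we have $\theta_1+\dots+\theta_J<1$. Let only the inspector ever stop. Using the coins of stage $j$, she stops at that stage with total probability $\theta_j$, independently of $a_1,\dots,a_J$. For $j<J$ she does so at $[j,x_{w_j}]$. She gets her maximal payoff $1$.

Consider the player $(j,\ell)$ at her date. If $\ell(0)=x_{w_j}$, then $j\ge1$ and she cannot lose by waiting. Otherwise $\ell$ and $\ell_{w_j}$ agree in at most one point. So $\ell(a_{j+1})\ne x_{w_{j+1}}$ with conditional probability at least $1/\varrho$. The advantage of waiting over stopping, multiplied by the probability of reaching stage $j$, is then at least $\theta_{j+1}/\varrho-\theta_j=0$. So the profile is an exact equilibrium.

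\textbf{Case 2}: $x_\emptyset=0$. Then $(0,\ell_\emptyset)$ is a player. Fix an $\eps$-Nash equilibrium. For each player $(j,\ell)$, consider the deviation in which she stops if $\ell=\ell_{w_j}$, and otherwise follows the equilibrium. It raises her expected gain by at most $2\eps$.

We add these inequalities. A player whose date is not reached has gain $0$. Since $\ell_{w_{j-1}}(a_j)=x_{w_j}$, and $x_{w_j}=\ell_{w_j}(0)$ for $j<J$, the gains of the players $(j,\ell_{w_j})$, $0\le j<J$, add up to $0$ at every stop of the inspector. Their sum is therefore $\theta$ if $(0,\ell_\emptyset)$ stops, and $0$ otherwise. Hence
$$2N\eps\ge\theta\,\PP\big(\text{the date of $(0,\ell_\emptyset)$ is reached and she does not stop}\big).$$
This probability is at least the payoff of the inspector, and $2N\eps=\theta/2$.
\end{proof}

Now choose the slopes of the lines $\ell_w$ independently and uniformly from $\F_q$.

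\begin{lemma}\label{l7}
The joint law of the labels of fewer than $2^J$ given leaves does not depend on $x_\emptyset$.
\end{lemma}
\begin{proof}
We use induction on the height $J$ of the tree, with $q$ fixed. For height $0$ the set of leaves is empty. In general, the subtrees of the children of the root are independent given the labels of these children. At most one subtree contains $2^{J-1}$ or more of the given leaves. By induction, in each of the other subtrees the law of the given leaves does not depend on the label of the child. The label of the exceptional child $a$ is uniform whatever $x_\emptyset$ is, because $a\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $x_\emptyset$ be uniform on $\{0,1\}$. As $\eps<1/4$, Lemma \ref{l6} shows that the algorithm finds $x_\emptyset$ with probability at least $2/3$. We may assume that each evaluation reveals the label of one leaf. Fix the internal randomness of the algorithm, including that of the simulator. A given sequence of queries and answers then occurs exactly when certain leaves have certain labels. By Lemma \ref{l7}, the first $2^J-1$ answers are independent of $x_\emptyset$. So the probability of success is at most $1/2$ plus the probability of making at least $2^J$ evaluations. The latter is thus at least $1/6$, and on some game of the family the expected number of evaluations is at least $2^J/6$.
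\end{proof}

\end{document}
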